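# EXACT WORST-CASE SHARPNESS OF SMOOTH CONVEX PROBLEMS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Mordukhovich, Wang and Yao characterized weak sharp minima of convex problems on Riemannian manifolds. We determine how badly sharpness can fail when the cost has a Lipschitz gradient. In Euclidean space it can fail to infinite order, but curvature of either sign prevents this. Suppose that the cost is $L$-smooth near a constrained minimizer $\bar x$, that its gradient $w$ there is nonzero, and that the sectional curvatures at $\bar x$ are at least $k>0$ in absolute value. Then at feasible points $x\to\bar x$ the cost exceeds its minimum by at least $(1-o(1))k^2|w|^2d(x,\bar x)^4/(36L)$. The order $4$ and the constant $1/36$ are both best possible. For $\beta$-Hölder gradients the optimal order is $2+2/\beta$. On an arbitrary manifold we find, up to a factor $1+o(1)$, the least local growth of an $L$-smooth convex function with a prescribed gradient at one point.

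**Key words.** Weak sharp minima, Riemannian manifolds, Convexity, Curvature, Higher-order growth, Solution stability

**AMS subject classifications.** Primary 49J52; Secondary 90C31, 53B20

## 1. Introduction

Consider the convex problem

$$\text{minimize } f(x)\quad\text{subject to } x\in S \tag{1.1}$$

on a Riemannian manifold $M$, with solution set $\bar S$. A solution $\bar x$ is a *local weak sharp minimizer of order* $p$ with modulus $\alpha>0$ if

$$f(x)\ge f(\bar x)+\alpha\, d_{\bar S}(x)^p\quad\text{for all } x\in S \text{ near }\bar x. \tag{1.2}$$

Such estimates govern the stability of solutions and the convergence of algorithms. For linear spaces, see Burke and Ferris [3] when $p=1$ and Studniarski and Ward [14] for higher orders.

The Riemannian theory began with Li, Mordukhovich, Wang and Yao [9]. Under a qualification condition they characterized the case $p=1$ by subdifferentials, normal cones and directional derivatives, and they deduced a stability theorem for differentiable costs. Later work treats finite termination of the proximal point method [2], necessary conditions for nonconvex problems [8], and the description of sharp minima by Lipschitz perturbations [7]. These results take sharpness as a hypothesis or give criteria for it that have the same form as in $\mathbb R^n$.

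We ask *how much of* (1.2) *survives when the criteria of* [9] *fail*. In $\mathbb R^n$ nothing survives, even for a smooth cost with nonzero gradient. For example, $y+e^{-1/t^2}$ is convex near the origin, and on the half-plane $y\ge0$ it satisfies (1.2) for no $p$.

On a curved manifold the answer is different. Let $R$ be the curvature tensor, and for $w\in T_{\bar x}M$ put

$$\kappa(w):=\min\{|R(w,X)X| \;:\; |X|=1,\ X\perp w\}. \tag{1.3}$$

If the sectional curvatures at $\bar x$ are at least $k$ in absolute value, then $\kappa(w)\ge k|w|$. Equality holds for constant curvature $\pm k$. We prove that whenever $f$ has an $L$-Lipschitz gradient near a solution $\bar x$,

$$\liminf_{S\ni x\to\bar x}\frac{f(x)-f(\bar x)}{d(x,\bar x)^4}\ \ge\ \frac{\kappa(\nabla f(\bar x))^2}{36L}. \tag{1.4}$$

No qualification condition or second-order condition is needed. For *every* manifold of dimension at least two, every point, every prescribed gradient and every $L$, we construct a problem for which (1.4) is an equality. Thus smooth convex problems with nonzero gradient at a solution are automatically sharp of order four on spheres and on all negatively curved manifolds, and no better general statement holds.

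Both assertions follow from a result that needs no curvature assumption. We define an explicit curvature integral $Q_w(v)$ and show that $Q_w(v)/L$ is asymptotically the least possible value of $f(\exp_{\bar x}v)-f(\bar x)-\langle w,v\rangle$ for $L$-smooth convex $f$ with $\nabla f(\bar x)=w$.

The closest earlier result known to us is the key lemma of Lytchak and Petrunin [10, 2.1] on geodesics in convex sets. Applied to an epigraph, it shows that a differentiable convex function can be affine along a geodesic $\gamma$ only if $R(\nabla f,\gamma')\gamma'=0$. The uniqueness of $\bar x$ when $\kappa(\nabla f(\bar x))>0$ can be deduced from that lemma, but it gives no rate. Related restrictions on convex functions appear in Alexander and Bishop [1] for spheres, and in the obstructions to convex interpolation found by Criscitiello and Boumal [5] for hyperbolic space. Strongly convex constraint sets on manifolds are studied in [13]. Here neither $f$ nor $S$ is assumed strongly convex.

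Our method uses one family of functions, quadratic in the directions normal to a geodesic. Their linear parts solve the Jacobi equation with the sign of the curvature reversed. With one choice of coefficients they are barriers for every smooth convex function. With a nearby choice they are themselves convex and nearly extremal.

Section 2 fixes notation and defines $Q_w$. Section 3 contains the comparison argument and the constructions. Sections 4 and 5 give the main results, first for functions and then for problem (1.1). Section 6 has two examples and an application to stability, and Section 7 discusses the scope of the results.

## 2. Some preliminaries

Throughout, $M$ is a complete connected $C^\infty$ Riemannian manifold of finite dimension $n\ge2$, and $\bar x\in M$. We write $\mathbf B(r)$ for the open ball of radius $r$ about $\bar x$. The sign of $R$ is such that $\langle R(u,v)v,u\rangle$ is the sectional curvature for orthonormal $u,v$. In inequalities between Hessians, a number stands for that multiple of the metric.

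A function is *convex* if it is convex along every geodesic in its domain. A set is *weakly convex* if any two of its points are joined by a minimizing geodesic lying in it. As in [9], we always assume in (1.1) that $f:M\to(-\infty,\infty]$ is proper and convex, and that $\operatorname{dom}f$, $S$ and $S\cap\operatorname{dom}f$ are weakly convex. A convex function on a small ball becomes such a cost when extended by $\infty$.

**DEFINITION 2.1. (Smooth convex functions.)** A $C^1$ function on an open set is *$L$-smooth* if along every geodesic of length $t$ in that set its gradient changes, after parallel transport, by at most $Lt$. Its gradient is *$\beta$-Hölder* if the same holds with a bound $Ht^\beta$. We denote by $\mathcal F_L(w,r)$ the class of convex $L$-smooth functions on $\mathbf B(r)$ with $\nabla f(\bar x)=w$, and put $\mathcal F_L(w):=\bigcup_{r>0}\mathcal F_L(w,r)$. We also set

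$$D_f(v):=f(\exp_{\bar x}v)-f(\bar x)-\langle\nabla f(\bar x),v\rangle .$$

For a unit vector $X\in T_{\bar x}M$, let $\gamma(t):=\exp_{\bar x}tX$, and let $P_t$ be parallel transport along $\gamma$. Write $w^\perp$ for the component of $w$ in $X^\perp$. The operator

$$R_tu:=P_t^{-1}R(P_tu,\gamma'(t))\gamma'(t)$$

is symmetric, annihilates $X$, and takes values in $X^\perp$. Fix $b>0$ with $\|R_t\|\le b$ for all $X$ and all $|t|\le1$.

The *Fermi coordinates* along $\gamma$ are $\Psi(t,y):=\exp_{\gamma(t)}P_ty$ with $y\in X^\perp$. Fix $r_0\in(0,1]$ so small that the following hold for every $X$:

- $\Psi$ is a chart on a neighborhood of $\{|t|,|y|\le r_0\}$, and the image of $\{|t|,|y|\le r\}$ contains $\mathbf B(r/2)$ for $r\le r_0$.
- The balls $\mathbf B(r)$, $r\le r_0$, are convex normal neighborhoods on which $\frac12\le\operatorname{Hess}\frac12d(\bar x,\cdot)^2\le2$.

We use the classical expansion of the metric in these coordinates (see [11]):

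$$g_{tt}=1-\langle R_ty,y\rangle+O(|y|^3),\qquad g_{ti}=O(|y|^2),\qquad g_{ij}=\delta_{ij}+O(|y|^2).$$

It shows that all Christoffel symbols are $O(|y|)$ and that $\Gamma(\partial_t,\partial_t)=(0,R_ty)+O(|y|^2)$. Hence for a coordinate vector $\xi=(a,\eta)\in\mathbb R\times X^\perp$,

$$\Gamma(\xi,\xi)=(0,a^2R_ty)+O\big(a^2|y|^2+|a||y||\eta|+|y||\eta|^2\big). \tag{2.1}$$

By compactness the constants are uniform in $X$.

**DEFINITION 2.2. (Curvature profile.)** Let $v=\ell X$ with $0<\ell\le r_0$. For $u:[0,\ell]\to X^\perp$ put $\|u\|_\ell^2:=\int_0^\ell(\ell-t)|u(t)|^2dt$. The *curvature profile* of $w\in T_{\bar x}M$ is

$$Q_w(v):=\min_{c\in X^\perp}\|V+c\|_\ell^2,\qquad V(t):=\int_0^tR_sw\,ds. \tag{2.2}$$

The minimizing $c$ is minus a weighted mean of $V$, so $|c|\le b|w|\ell$. Note also that $Q_{\lambda w}=\lambda^2Q_w$. The profile is tied to the equation

$$W''(t)=R_tW(t),\qquad W(t)\in X^\perp. \tag{2.3}$$

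**PROPOSITION 2.3. (Properties of the profile and of equation (2.3).)** *Let $b\ell^2\le1$.*

(i) *We have $Q_w(v)=\frac1{36}|R(w,v)v|^2+O(|v|^5)$. The remainder vanishes if $M$ is locally symmetric.*

(ii) *If $W$ solves (2.3) and $W(0)=w^\perp$, then*

$$(1-\tfrac12b\ell^2)\|W'\|_\ell\le\|V+W'(0)\|_\ell\le(1+\tfrac12b\ell^2)\|W'\|_\ell .$$

(iii) *Equation (2.3) has a unique solution with prescribed $W(0)$ and $W(\ell)$. If both have norm at most $m$, then on $[0,\ell]$*

$$|W|\le2m,\qquad \Big|W'-\frac{W(\ell)-W(0)}{\ell}\Big|\le2bm\ell .$$

*If $W(0)=w^\perp$ and $W(\ell)-w^\perp\to0$ as $\ell\to0$, then, uniformly on $[0,\ell]$,*

$$W'(t)=W'(0)+tR(w,X)X+o(\ell). \tag{2.4}$$

*Proof.* We have $V(t)=tR_0w+O(t^2)$, with no remainder when $R$ is parallel. Since $\min_{s}\int_0^\ell(\ell-t)(t-s)^2dt=\ell^4/36$, assertion (i) follows.

In (ii), $W'(t)-W'(0)-V(t)=\int_0^tR_s(W(s)-W(0))\,ds$. The norm of this vector is at most

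$$b\int_0^\ell(\ell-s)|W'(s)|\,ds\le b(\ell^2/2)^{1/2}\|W'\|_\ell .$$

Its $\|\cdot\|_\ell$-norm is therefore at most $\frac12b\ell^2\|W'\|_\ell$.

In (iii), the Dirichlet Green operator of $d^2/dt^2$ has norm $\ell^2/8$ on bounded functions. The contraction principle gives existence, uniqueness and $|W|\le2m$. Then $|W''|\le2bm$ gives the bound on $W'$. Under the last hypothesis that bound yields $W=w^\perp+o(1)$, so $W''=R_0w+o(1)$. This proves (2.4). $\square$

## 3. Auxiliary results on convex functions near a geodesic

We study functions given in Fermi coordinates by

$$h(t,y)=\psi(t)+\langle W(t),y\rangle+\tfrac12A(t)|y|^2, \tag{3.1}$$

where $\psi$ and $A$ are smooth real functions and $W$ solves (2.3).

**LEMMA 3.1. (Hessians of model functions.)** *For each $\Lambda\ge1$ there is $C_1=C_1(\Lambda)$ with the following property. Wherever $|t|,|y|\le r_0$ and $|\psi'|,|W|,|W'|,|A|,|A'|\le\Lambda$, we have for $\xi=(a,\eta)$*

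$$\operatorname{Hess}h(\xi,\xi)=\big(\psi''+\tfrac12A''|y|^2\big)a^2+2a\langle W',\eta\rangle+A|\eta|^2+\mathcal E,$$

$$|\mathcal E|\le C_1\big(a^2|y|^2+|a||y||\eta|+|y||\eta|^2\big).$$

*Proof.* We have $\operatorname{Hess}h(\xi,\xi)=D^2h(\xi,\xi)-Dh(\Gamma(\xi,\xi))$, where the coordinate Hessian is

$$D^2h(\xi,\xi)=\big(\psi''+\langle W'',y\rangle+\tfrac12A''|y|^2\big)a^2+2a\langle W'+A'y,\eta\rangle+A|\eta|^2.$$

The differential $Dh$ is bounded in terms of $\Lambda$. By (2.1), $Dh(\Gamma(\xi,\xi))$ equals $a^2\langle W+Ay,R_ty\rangle$ up to an error of the stated size. The terms $a^2\langle W'',y\rangle$ and $a^2\langle W,R_ty\rangle$ cancel by (2.3). The terms $2aA'\langle y,\eta\rangle$ and $a^2A\langle y,R_ty\rangle$ are absorbed into $\mathcal E$. $\square$

The next lemma is the main step. Its proof is a touching argument of the kind used for viscosity solutions [4]. In flat space it recovers, up to the factor $1-C_2\ell$, the normal part of the classical bound $D_f(v)\ge|\nabla f(\bar x+v)-\nabla f(\bar x)|^2/(2L)$; see [12, Theorem 2.1.5].

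**LEMMA 3.2. (Comparison along a geodesic.)** *For $\Lambda\ge1$ and $0<r\le r_0$ there is $C_2\ge1/r$ with the following property. Let $|X|=1$, $0<\ell\le1/C_2$ and $0\le\varepsilon\le\ell$. Let $f$ be convex and $C^1$ near $\Psi(Z)$, where $Z:=[0,\ell]\times\{|y|\le r\}$. Put $\varphi:=f\circ\gamma$ and $G(t):=(P_t^{-1}\nabla f(\gamma(t)))^\perp$. Assume that on $Z$*

$$|\nabla f(\gamma(t))|\le\Lambda,\qquad |G(t)-G(0)|\le\ell,$$

$$f(\Psi(t,y))\le\varphi(t)+\langle G(t),y\rangle+\tfrac12|y|^2+\varepsilon. \tag{3.2}$$

*Let $W$ solve (2.3) and agree with $G$ at $0$ and $\ell$. Let $\psi$ solve $\psi''=(1-C_2\ell)|W'|^2$ and agree with $\varphi$ at $0$ and $\ell$. Then $\varphi\le\psi+\varepsilon$ on $[0,\ell]$.*

*Proof.* Let $C_1=C_1(2\Lambda+4)$, and put $C_2:=4N$ with $N>\max\{9C_1^2/4,\ 8/r^2\}$. Take $N$ so large that $\ell\le1/C_2$ also implies $2b\Lambda\ell\le1$ and $2C_1\ell\le1$. Proposition 2.3(iii) gives $|W|\le2\Lambda$ and $|W'|\le2$. Consequently $|W-G|\le3\ell$.

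Put $\delta:=N\ell\le1/4$ and fix $\sigma\in(0,1]$. Define $h$ by (3.1), with $\psi$ replaced by $\psi_\sigma:=\psi+\frac\sigma2t(\ell-t)$ and with

$$A(t):=1+\delta+t(\ell-t)/\ell .$$

Then $1+\delta\le A\le1+2\delta$, $|A'|\le1$ and $A''=-2/\ell$. Also $\psi_\sigma''=(1-4\delta)|W'|^2-\sigma$ lies in $[-1,4]$, so $|\psi'_\sigma|\le\Lambda+4$. Lemma 3.1 with $\xi=(1,-W'(t))$ gives, throughout $Z$,

$$\operatorname{Hess}h(\xi,\xi)\le-\sigma-2N\ell|W'|^2-\frac{|y|^2}{2\ell}+3C_1|y||W'|\le-\sigma. \tag{3.3}$$

The last inequality holds because $2\sqrt N\ge3C_1$.

Consider a point where $f\circ\Psi-h$ attains its maximum over $Z$. If it were interior, then along every geodesic through it the small central second differences of $h$ would be at least those of $f$. These are nonnegative, which contradicts (3.3).

The maximum is not attained where $|y|=r$ either. There (3.2) gives

$$f\circ\Psi-h\le\varphi(t)-\psi_\sigma(t)+3\ell r+\ell-\tfrac12N\ell r^2<\varphi(t)-\psi_\sigma(t),$$

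and the right side is the value at $(t,0)$.

Thus the maximum is attained at $t=0$ or $t=\ell$. There $\psi_\sigma=\varphi$, $W=G$ and $A\ge1$, so it is at most $\varepsilon$ by (3.2). Setting $y=0$ and letting $\sigma\downarrow0$ completes the proof. $\square$

Taking $A$ convex instead of concave produces convex functions with almost the same growth along $\gamma$.

**LEMMA 3.3. (Nearly extremal smooth functions.)** *Given $w\in T_{\bar x}M$ and $0<\delta\le1/8$, there is $r\in(0,r_0/2)$ with the following property. Let $|X|=1$, let $c\in X^\perp$ with $|c|\le r$, and let $W$ solve (2.3) with $W(0)=w^\perp$ and $W'(0)=c$. Then there is $h\in C^\infty(\mathbf B(r))$ such that*

$$\nabla h(\bar x)=w,\qquad 0\le\operatorname{Hess}h\le1-2\delta,\qquad (h\circ\gamma)''=\frac{|W'|^2}{1-5\delta}.$$

*Proof.* Let $C_1=C_1(|w|+1)$ and $N:=C_1+C_1^2/(4\delta)$. Define $h$ by (3.1) with

$$A(t):=1-3\delta+Nt^2,\qquad\psi(0)=0,\qquad\psi'(0)=\langle w,X\rangle,\qquad\psi''=\frac{|W'|^2}{1-5\delta}.$$

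We work on $\{|t|,|y|\le2r\}$, where $W'=O(r)$ uniformly in $X$ and $c$. For small $r$, Lemma 3.1 applies there and $C_1|y|\le\delta$. Hence

$$\begin{aligned}\operatorname{Hess}h(\xi,\xi)\ \ge\ &\Big[\frac{|W'|^2a^2}{1-5\delta}+2a\langle W',\eta\rangle+(1-5\delta)|\eta|^2\Big]\\ &+\Big[\frac{C_1^2}{4\delta}a^2|y|^2-C_1|a||y||\eta|+\delta|\eta|^2\Big].\end{aligned}$$

Both brackets are perfect squares, so the Hessian is nonnegative. Lemma 3.1 also gives $\operatorname{Hess}h(\xi,\xi)=(1-3\delta)|\eta|^2+O(r)(a^2+|\eta|^2)$. Since the metric is Euclidean up to $O(r^2)$, the upper bound holds for small $r$. $\square$

To combine infinitely many of these functions into one, we use logarithmic cutoffs, a standard device. Call a $C^\infty$ function $g$ on a ball about $\bar x$ *admissible* if $\nabla g(\bar x)=w$ and $0<\operatorname{Hess}g<1$ everywhere on the ball. For $0<a<1$ the function

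$$q_a:=\langle w,\exp_{\bar x}^{-1}(\cdot)\rangle+\tfrac a2d(\bar x,\cdot)^2$$

has Hessian $a$ at $\bar x$, so it is admissible on a small ball.

**LEMMA 3.4. (Replacement near a point.)** *Let $g$ be admissible on $\mathbf B(r)$, let $0<\rho<r\le r_0$, and let $0<\delta<1$. There is $\rho'\in(0,\rho)$ with the following property. For every admissible $h$ on $\mathbf B(\rho)$ with $\operatorname{Hess}h\le1-\delta$, some admissible function on $\mathbf B(r)$ equals $g$ outside $\mathbf B(\rho)$ and equals $h$ plus a constant on $\mathbf B(\rho')$.*

*Proof.* We may assume $g(\bar x)=h(\bar x)=0$. Put $q:=q_a$, where $\max\{1-\delta,\|\operatorname{Hess}g(\bar x)\|\}<a<1$. After decreasing $\rho$, we find $\mu>0$ such that on $\mathbf B(\rho)$

$$\operatorname{Hess}g\ge\mu,\qquad\operatorname{Hess}(q-g)\ge\mu,\qquad1-\delta+\mu\le\operatorname{Hess}q\le1-\mu .$$

Let $u$ be either $q-g$ or $q-h$. Then $\mu\le\operatorname{Hess}u\le1$, and $u$ and $du$ vanish at $\bar x$. With $d:=d(\bar x,\cdot)$ it follows that

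$$\tfrac\mu2d^2\le u\le\tfrac12d^2,\qquad|\nabla u|^2\le d^2\le2u/\mu. \tag{3.4}$$

For $s>0$ choose a smooth nondecreasing $\chi_s:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[s,\infty)$, and satisfies $\tau\chi_s'(\tau)\le\mu^2/4$. A slowly varying step function of $\log\tau$ will do. Let $\Theta_s(\tau):=\int_0^\tau\chi_s$. By (3.4), $0\le\chi_s'(u)\,du\otimes du\le\mu/2$.

First take $u=q-g$, $s=\mu\rho^2/8$ and $g_1:=q-\Theta_s(u)$. Then

$$\operatorname{Hess}g_1=(1-\chi_s(u))\operatorname{Hess}q+\chi_s(u)\operatorname{Hess}g-\chi_s'(u)\,du\otimes du$$

lies between $\mu/2$ and $1-\mu$. The function $g_1-g$ is constant where $d\ge\rho/2$, and $g_1=q$ on some ball $\mathbf B(\rho_1)$ with $\rho_1<\rho$.

On that ball take $u=q-h$, $s=\mu\rho_1^2/8$ and $g_2:=h+\Theta_s(u)$. Then

$$\operatorname{Hess}g_2=(1-\chi_s(u))\operatorname{Hess}h+\chi_s(u)\operatorname{Hess}q+\chi_s'(u)\,du\otimes du$$

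is positive definite and at most $1-\mu/2$. The function $g_2-q$ is constant where $d\ge\rho_1/2$. Since $u\le d^2/2$, we have $g_2=h$ on a ball $\mathbf B(\rho')$ that does not depend on $h$. After adding suitable constants, $g_2$, $g_1$ and $g$ fit together to give the required function. $\square$

## 4. The least growth of smooth convex functions on Riemannian manifolds

No assumption on the curvature is made in this section.

**THEOREM 4.1. (Lower bound by the curvature profile.)** *For every $w\in T_{\bar x}M$ and $L,r>0$ there is $C>0$ such that*

$$D_f(v)\ge(1-C|v|)\frac{Q_w(v)}{L}\qquad\text{for all }f\in\mathcal F_L(w,r)\text{ and }0<|v|\le1/C .$$

*Proof.* Replacing $f$ by $f/L$ and $w$ by $w/L$, we may assume $L=1$. Write $v=\ell X$. The hypotheses of Lemma 3.2 hold with $\Lambda=|w|+1$, $\varepsilon=0$ and radius $\min\{r/3,r_0\}$. Indeed, (3.2) follows from smoothness along the geodesics $s\mapsto\Psi(t,sy)$.

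Thus $\varphi\le\psi$, with equality at both endpoints. It follows that

$$\varphi'(0)\le\psi'(0),\qquad\varphi'(\ell)\ge\psi'(\ell). \tag{4.1}$$

The first inequality gives

$$D_f(v)\ge\psi(\ell)-\psi(0)-\ell\psi'(0)=(1-C_2\ell)\|W'\|_\ell^2 .$$

Since $W(0)=w^\perp$, Proposition 2.3(ii) gives $\|W'\|_\ell^2\ge(1+\frac12b\ell^2)^{-2}Q_w(v)$. $\square$

The error in Theorem 4.1 is multiplicative, so the bound remains useful where the curvature degenerates. The next theorem shows that it is exact on every set of directions and for every way of measuring growth.

**THEOREM 4.2. (Exactness of the lower bound.)** *Let $w\in T_{\bar x}M$ and $L>0$. Let $E\subset T_{\bar x}M\setminus\{0\}$ accumulate at $0$, and let $\theta:E\to(0,\infty)$ be any function. Then*

$$\min_{f\in\mathcal F_L(w)}\ \liminf_{E\ni v\to0}\frac{D_f(v)}{\theta(v)}=\frac1L\liminf_{E\ni v\to0}\frac{Q_w(v)}{\theta(v)} .$$

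*The minimum is attained by a function that is $C^\infty$ away from $\bar x$.*

*Proof.* Again assume $L=1$. The inequality "$\ge$" follows from Theorem 4.1. Denote the right side by $\lambda$, and fix $r\le r_0$ such that $g_0:=q_{1/2}$ is admissible on $\mathbf B(r)$. If $\lambda=\infty$, then $g_0$ attains the minimum. So suppose $\lambda<\infty$.

We construct admissible functions $g_j$ on $\mathbf B(r)$ and vectors $v_j=\ell_jX_j\in E$, $|X_j|=1$, by induction on $j\ge1$. Put $\delta_j:=1/(j+7)$, and let $r_j$ be the radius given by Lemma 3.3 for $\delta_j$. Choose $0<\rho_j<\min\{r,r_j\}$. For $j\ge2$ require also

$$\rho_j<\ell_{j-1}/2,\qquad\rho_j^2\le\theta(v_{j-1})/j. \tag{4.2}$$

Lemma 3.4, applied to $g_{j-1}$, $\rho_j$ and $\delta_j$, provides a radius $\rho_j'$. Now choose $v_j\in E$ with

$$(1+b|w|)\ell_j<\rho_j',\qquad b\ell_j^2\le1,\qquad Q_w(v_j)\le(\lambda+1/j)\theta(v_j).$$

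Let $c_j$ be the minimizer in (2.2) for $v_j$. Then $|c_j|\le b|w|\ell_j<r_j$, so Lemma 3.3 applies to $X_j$ and $c_j$. Add $\frac12\sigma_jd(\bar x,\cdot)^2$ to the function it provides, where

$$0<\sigma_j\le\delta_j/2,\qquad\sigma_j\ell_j^2\le\theta(v_j)/j .$$

The sum $h_j$ is admissible and satisfies $\operatorname{Hess}h_j\le1-\delta_j$. Let $g_j$ be the function obtained from $g_{j-1}$ and $h_j$ by Lemma 3.4. Since $g_j-h_j$ is constant on $\mathbf B(\rho_j')$, Proposition 2.3(ii) gives

$$D_{g_j}(v_j)=D_{h_j}(v_j)\le\frac{Q_w(v_j)}{(1-5\delta_j)(1-\frac12b\ell_j^2)^2}+\frac{\theta(v_j)}j. \tag{4.3}$$

By (4.2), $\rho_{j+1}<\rho_j/2$. For $i>j$ the functions $g_i$ and $g_j$ agree outside $\mathbf B(\rho_{j+1})$. Inside this ball their gradients differ by at most $2\rho_{j+1}$, since both are $1$-smooth with gradient $w$ at $\bar x$. Hence $g_j$ converges in $C^1$ to some $f\in\mathcal F_1(w,r)$, which is $C^\infty$ away from $\bar x$.

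Take any $u$ with $|u|=\rho_{j+1}$. The functions $f$ and $g_j$ agree at $\exp_{\bar x}u$, and both $D_f(u)$ and $D_{g_j}(u)$ lie in $[0,\rho_{j+1}^2/2]$. Therefore

$$|f(\bar x)-g_j(\bar x)|\le\rho_{j+1}^2/2\le\theta(v_j)/j .$$

The two functions also agree at $\exp_{\bar x}v_j$. Now (4.3) yields $\limsup_jD_f(v_j)/\theta(v_j)\le\lambda$. $\square$

## 5. Weak sharp minima of higher order under nonzero curvature

We return to problem (1.1), with $\kappa$ defined by (1.3).

**THEOREM 5.1. (Automatic sharpness of order four.)** *Let $\bar x$ solve (1.1), let $f$ be $L$-smooth near $\bar x$, and put $w:=\nabla f(\bar x)$. Then (1.4) holds. If $\kappa(w)>0$, then $\bar S=\{\bar x\}$, and for each $0<\alpha<\kappa(w)^2/(36L)$ there is $r>0$ such that*

$$f(x)\ge f(\bar x)+\alpha\min\{d(x,\bar x)^4,\ r^3d(x,\bar x)\}\quad\text{for all }x\in S. \tag{5.1}$$

*Proof.* Take feasible points $x_j=\exp_{\bar x}\ell_jX_j$ that realize the lower limit in (1.4), with $\ell_j\downarrow0$ and unit vectors $X_j\to X$. For large $j$ the minimizing geodesic from $\bar x$ to $x_j$ is unique, so it lies in $S$. Optimality gives $\langle w,X_j\rangle\ge0$. Moreover,

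$$f(x_j)-f(\bar x)=\ell_j\langle w,X_j\rangle+D_f(\ell_jX_j),\qquad D_f\ge0 .$$

If $\langle w,X\rangle>0$, the lower limit is infinite. Otherwise $X\perp w$. Theorem 4.1 and Proposition 2.3(i) then bound the lower limit from below by $|R(w,X)X|^2/(36L)$. This proves (1.4).

If $\kappa(w)>0$, it follows that (5.1) holds for $d(x,\bar x)\le r$ when $r$ is small. For any other $x\in S\cap\operatorname{dom}f$, join $\bar x$ to $x$ by a minimizing geodesic in this set. Convexity and the estimate at the point at distance $r$ give $f(x)-f(\bar x)\ge\alpha r^3d(x,\bar x)$. Thus (5.1) holds on $S$, and it implies uniqueness. $\square$

**THEOREM 5.2. (Optimality of the modulus and of the order.)** *For every $M$, $\bar x\in M$, $w\in T_{\bar x}M$ and $L>0$, there are problems (1.1) with solution $\bar x$ and cost in $\mathcal F_L(w)$ of each of the following kinds:*

(i) *a problem for which (1.4) is an equality;*

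(ii) *a problem with a $C^\infty$ cost and $S\ne\{\bar x\}$ for which $f(x)-f(\bar x)=O(d(x,\bar x)^4)$ on $S$.*

*Proof.* Let $X$ attain the minimum in (1.3), and let $S:=\gamma([0,\ell])$ with $\ell$ small. Since $X\perp w$, every $f\in\mathcal F_L(w)$ satisfies $f(\gamma(t))-f(\bar x)=D_f(tX)\ge0$. Thus $\bar x$ is a solution.

For (i), apply Theorem 4.2 with $E=\{tX:t>0\}$ and $\theta(v)=|v|^4$, and use Proposition 2.3(i). For (ii), take $f=Lh$, where $h$ is given by Lemma 3.3 for $w/L$ and $c=0$. Then $W'(t)=O(t)$, so $(f\circ\gamma)''(t)=O(t^2)$. $\square$

The order four depends on the Lipschitz continuity of the gradient. The next theorem gives the exact loss when this is weakened.

**THEOREM 5.3. (The optimal order for Hölder gradients.)** *Let $0<\beta<1$ and $p:=2+2/\beta$, and let $w\in T_{\bar x}M$ satisfy $\kappa(w)>0$.*

(i) *If $\bar x$ solves (1.1), $f$ has a $\beta$-Hölder gradient near $\bar x$, and $\nabla f(\bar x)=w$, then $\bar S=\{\bar x\}$ and (1.2) holds with some $\alpha>0$.*

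(ii) *There is such a problem for which (1.2) holds with no smaller order.*

*Proof.* (i) By compactness there is $c_0>0$ such that each unit vector $X$ with $\langle w,X\rangle\ge0$ satisfies $\langle w,X\rangle\ge c_0$ or $|R(w,X)X|\ge c_0$. As in Theorem 5.1, it suffices to prove $D_f(\ell X)\ge\alpha\ell^p$ in the second case, uniformly for small $\ell$.

Following the idea of [6], we treat Hölder smoothness as Lipschitz smoothness with an additive error. Let $H>0$ be a Hölder constant of $\nabla f$. Fix $\lambda\in(0,1]$ and put

$$s:=\lambda\ell^{2/\beta},\qquad L:=2Hs^{\beta-1}.$$

Since $|y|^{1+\beta}\le s^{\beta-1}|y|^2+s^{1+\beta}$, the function $f/L$ satisfies (3.2) with $\varepsilon=s^2/2\le\ell$ and a fixed radius. Also $H\ell^\beta/L\le\ell$ because $s\le\ell$, and $L\to\infty$ as $\ell\to0$. So for small $\ell$, Lemma 3.2 applies to $f/L$ with $\Lambda=1$.

Let $W$ be the corresponding field, and put $U:=LW$ and $\varphi:=f\circ\gamma$. Convexity and the conclusion of the lemma at $t=\ell/2$ give

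$$D_f(\ell X)\ge\varphi(0)+\varphi(\ell)-2\varphi(\ell/2)\ge\frac{1-C_2\ell}L\int_0^\ell\min\{t,\ell-t\}\,|U'|^2dt-Ls^2 .$$

We have $U(0)=w^\perp$ and $|U(\ell)-w^\perp|\le H\ell^\beta$. By (2.4) the integral is at least $(c_0^2/96-o(1))\ell^4$. For small $\ell$ we obtain

$$D_f(\ell X)\ge\Big(\frac{c_0^2\lambda^{1-\beta}}{200H}-2H\lambda^{1+\beta}\Big)\ell^p .$$

The coefficient is positive when $\lambda$ is small.

(ii) Take a unit vector $X\perp w$ and put $\nu:=2/\beta$, so that $\nu>2$ and $p=\nu+2$. In Fermi coordinates let

$$z:=(|t|^\nu,y),\qquad\sigma:=|z|^{1/\nu},\qquad\Phi(t,y):=|z|^{1+\beta}+\varepsilon t^2|z| .$$

The function $\Phi$ is $C^2$ away from the origin. It is homogeneous of degree $p$ under the dilations $(t,y)\mapsto(\lambda t,\lambda^\nu y)$.

The function $z\mapsto|z|^{1+\beta}$ has positive definite Hessian for $z\ne0$, and $|t|^\nu$ is convex. By the chain rule, the coordinate Hessian of the first term of $\Phi$ is nonnegative on $\{\sigma=1\}$ and vanishes on $(a,\eta)\neq0$ only if $t=0$ and $\eta=0$. On those vectors the coordinate Hessian of $t^2|z|$ equals $2a^2>0$. By compactness, $D^2\Phi$ is positive definite on $\{\sigma=1\}$ for small $\varepsilon>0$. Scaling gives, for some $c_1>0$,

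$$D^2\Phi(\xi,\xi)\ge c_1(\sigma^\nu a^2+\sigma^{2-\nu}|\eta|^2)\ge c_1|y|(a^2+|\eta|^2)\quad\text{for }0<\sigma\le1. \tag{5.2}$$

Scaling also shows that $D\Phi=O(\sigma^2)$, that $\partial_t^2\Phi$ and $\partial_t\partial_y\Phi$ are bounded near the origin, and that $\partial_y^2\Phi=O(\sigma^{2-\nu})=O(|y|^{\beta-1})$. Integrating separately in $t$ and in $y$, we see that $\Phi$ has a $\beta$-Hölder gradient near the origin.

By (2.1), $|\Gamma(\xi,\xi)|\le C_3|y|(a^2+|\eta|^2)$ for some $C_3$. Put $f:=\langle w,y\rangle+B\Phi$ with $Bc_1>C_3(|w|+1)$. Near the origin $|Df|\le|w|+1$, so (5.2) gives $\operatorname{Hess}f\ge0$ on a punctured ball. Since $f$ is $C^1$, it is convex on the whole ball. Finally, $\nabla f(\bar x)=w$ and $f(\gamma(t))=B(1+\varepsilon)|t|^p$. A short segment $S=\gamma([0,\ell])$ gives the required problem. $\square$

## 6. Examples and applications

The examples in [9] are set on the unit sphere and the hyperbolic plane. There $\kappa(w)=|w|$, so the right side of (1.4) is $|w|^2/(36L)$. The two examples below show what Section 4 yields when $\kappa(w)=0$.

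**EXAMPLE 6.1. (Positive definite matrices.)** Let $M$ be the manifold of positive definite matrices with the affine-invariant metric, and let $\bar x=I$. Then $\langle u,v\rangle=\operatorname{tr}(uv)$, $\exp_Iv=e^v$ and $R(w,v)v=-\frac14[[w,v],v]$. Since $M$ is symmetric, Theorem 4.1 gives, for $f\in\mathcal F_L(w)$ and small $v$,

$$f(e^v)\ge f(I)+\operatorname{tr}(wv)+(1-C|v|)\frac{|[[w,v],v]|^2}{576L}.$$

Suppose $w$ is not scalar. Let $\Delta$ be the smallest gap between its distinct eigenvalues, and let $\mathcal Z$ be the space of symmetric matrices commuting with $w$. Then

$$|w|\,|[[w,v],v]|\ge\langle[[w,v],v],w\rangle=|[w,v]|^2\ge\Delta^2\operatorname{dist}(v,\mathcal Z)^2 .$$

So if $I$ solves (1.1), every feasible point near $I$ whose cost is within $\varepsilon$ of the minimum lies within $O(\varepsilon^{1/4})$ of a matrix commuting with $w$.

**EXAMPLE 6.2. (Surfaces with vanishing curvature.)** Let $n=2$, $w\ne0$ and $X\perp w$, and let $S$ be a short initial segment of $\gamma$. Suppose that the Gauss curvature at $\gamma(t)$ is $at^m+O(t^{m+1})$ with $a\ne0$. Then $V(t)=\frac{a}{m+1}t^{m+1}w+O(t^{m+2})$. Evaluating (2.2) and applying Theorem 4.2, we get

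$$\min_{f\in\mathcal F_L(w)}\ \liminf_{t\downarrow0}\frac{f(\gamma(t))-f(\bar x)}{t^{2m+4}}=\frac{(m+6)\,a^2|w|^2}{2(2m+3)(m+2)^2(m+3)^2L}.$$

Thus the worst order on this constraint set is $2m+4$. If instead the curvature vanishes identically along $S$, Lemma 3.3 with $c=0$ gives a $C^\infty$ cost with nonzero gradient and a whole segment of solutions.

Theorem 6.3 of [9] shows that, for a differentiable cost with global weak sharp minima, solutions of slightly perturbed problems solve the original one. Without the sharpness assumption we obtain the following substitute.

**THEOREM 6.3. (Stability of solutions without a sharpness assumption.)** *In the setting of Theorem 5.1, let $\kappa(w)>0$. For each $C>12$ there is $\varepsilon_0>0$ with the following property. If $e:S\to\mathbb R$ is $\varepsilon$-Lipschitz with $\varepsilon<\varepsilon_0$, then every minimizer $x$ of $f+e$ on $S$ satisfies*

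$$d(x,\bar x)\le\Big(\frac{CL\varepsilon}{\kappa(w)^2}\Big)^{1/3}.$$

*For all $M$, $\bar x$, $L$ and $w$ with $\kappa(w)>0$, there is a problem for which this statement fails for every $C<12$.*

*Proof.* A minimizer satisfies $f(x)-f(\bar x)\le\varepsilon\, d(x,\bar x)$. By (5.1), $\ell:=d(x,\bar x)\to0$ as $\varepsilon\to0$, uniformly in $e$. Assume $\ell>0$, write $x=\exp_{\bar x}\ell X$, and put $\varphi:=f\circ\gamma$. Comparing $x$ with the feasible points $\gamma(t)$, $t\uparrow\ell$, gives $\varphi'(\ell)\le\varepsilon$.

Apply (4.1) to $f/L$, and let $U:=LW$. Using (2.4) for $U$, we get

$$\varepsilon\ge\varphi'(\ell)\ge\langle w,X\rangle+\frac{1-C_2\ell}{L}\int_0^\ell|U'|^2dt\ge\langle w,X\rangle+\frac{|R(w,X)X|^2-o(1)}{12L}\,\ell^3 .$$

Here $\langle w,X\rangle\ge0$. The two cases in the proof of Theorem 5.1 now give $\liminf\varepsilon/\ell^3\ge\kappa(w)^2/(12L)$, which is the first assertion.

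For the second, rescale to $L=1$ and let $X$ attain (1.3). Run the construction of Theorem 4.2 with $E=\{tX:t>0\}$ and $\theta(v)=|v|^4$, but take $c_j:=-\frac12\ell_jR(w,X)X$. This is allowed because $|c_j|\le b|w|\ell_j$. The field used at step $j$ satisfies

$$W'(t)=(t-\ell_j/2)R(w,X)X+O(\ell_j^2)\quad\text{on }[0,\ell_j].$$

The limit $f$ differs from $h_j$ by a constant near $\gamma(\ell_j)$. Hence

$$\varepsilon_j:=(f\circ\gamma)'(\ell_j)=\frac1{1-5\delta_j}\int_0^{\ell_j}|W'|^2dt+\sigma_j\ell_j=(1+o(1))\frac{\kappa(w)^2\ell_j^3}{12}.$$

Let $S$ be a short initial segment of $\gamma$, and put $e_j(\gamma(t)):=-\varepsilon_jt$. For large $j$, the point $\gamma(\ell_j)$ minimizes $f+e_j$ on $S$. $\square$

## 7. Concluding remarks

The criteria of [9] decide whether a convex problem is sharp of order one. For $L$-smooth costs with $\kappa(\nabla f(\bar x))>0$, our results show that a failure of those criteria can raise the order to four and no further. Theorems 5.2 and 5.3 show that neither the condition on $\kappa$ nor the Lipschitz continuity of the gradient can simply be dropped from this guarantee of quartic growth. In particular, nothing is gained at a critical point of $f$.

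Two limitations should be kept in mind. First, the optimal constants are asymptotic. The radius on which they are nearly valid depends on $|w|/L$, on the neighborhood where $f$ is smooth, and on the metric near $\bar x$. Second, the costs that attain the constants $1/36$ and $12$ have Lipschitz gradients but are only shown to be $C^\infty$ away from $\bar x$. The order four is attained by $C^\infty$ costs, but we do not claim that the constants remain optimal in that smaller class.
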